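# Logarithmic bicriteria approximation for the minimum branch vertices spanning tree problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Minimum Branch Vertices Problem (MBVP) asks for a spanning tree of a connected graph with as few vertices of degree greater than two as possible. It has no finite approximation ratio unless P = NP. We give a deterministic polynomial-time algorithm that returns a spanning tree in which the number of vertices of degree greater than *four* is at most $O(\log n)$ times the MBVP optimum. Unless P = NP, this ratio is optimal up to a constant factor, even if four is replaced by any larger constant. The threshold three remains open. The algorithm rounds the linear relaxation of a new formulation. Measured in the same way, the hybrid formulation of Silvestri, Laporte and Cerulli has a gap of $\Omega(n)$. For arbitrary degree bounds, a second algorithm exceeds each bound it keeps by at most two and exempts at most $O(\log^2 n)$ times the optimal number of vertices. Both algorithms extend to nonnegative edge costs and vertex weights.

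*Keywords:* Spanning tree; Branch vertices; Approximation algorithm; Integrality gap

## 1. Introduction

Let $G=(V,E)$ be a simple connected graph with $n\ge3$ vertices and maximum degree $\Delta$. A *branch vertex* of a spanning tree is a vertex of degree at least three, and the Minimum Branch Vertices Problem (MBVP) is to minimize their number. The problem arises in optical multicasting, where each branch vertex needs a costly light-splitting switch. We write $\mathrm{opt}_k(G)$ for the least number of vertices of degree greater than $k$ in a spanning tree of $G$. The MBVP optimum is $\mathrm{opt}(G)=\mathrm{opt}_2(G)$.

Gargano et al. [8] introduced the problem. Since $\mathrm{opt}(G)=0$ exactly when $G$ has a Hamiltonian path, no finite approximation ratio is possible unless P = NP. Guarantees are known for dense graphs (Salamon [17], DeBiasio and Lo [5]) and for the complementary objective of maximizing the number of non-branch vertices (Chimani and Spoerhase [3]). Merabet et al. [15] consider larger degree thresholds. Much of the remaining literature develops exact methods [2,13,14,19]. In particular, Silvestri et al. [19] combine undirected and directed variables in a hybrid formulation and strengthen it with valid inequalities. Its linear programming (LP) bounds are close to the optimum on their benchmarks, but no worst-case guarantee is given.

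For degree-bounded spanning trees, the obstacle posed by Hamiltonian paths is overcome by allowing a small additive violation of the bounds (Fürer and Raghavachari [7], Goemans [9], Singh and Lau [20]). These results require the set of constrained vertices to be given. In the MBVP, choosing that set is the problem.

Our aim is to show that the set can be chosen almost optimally under a similar relaxation, and to identify an LP that certifies this. We find in polynomial time a spanning tree with at most $O(\log n)\,\mathrm{opt}(G)$ vertices of degree greater than four. To our knowledge, no polylogarithmic guarantee was known for general graphs with any constant in place of four. The logarithm is necessary unless P = NP. We do not determine whether four can be replaced by three.

Section 2 shows that the hybrid formulation cannot support such a guarantee and introduces a new formulation. Section 3 rounds its relaxation. Section 4 gives a greedy algorithm with additive violation two for arbitrary degree bounds. Lower bounds and conclusions follow in Sections 5 and 6.

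## 2. Formulations and properties

We work with a weighted version of the problem. Each vertex has an integer bound $b_v\in\{1,\dots,n\}$ and a rational weight $w_v\ge0$, and each edge has a rational cost $c_e\ge0$. A *design* is a pair $(T,B)$, where $T$ is a spanning tree, $B\subseteq V$, and $d_T(v)\le b_v$ for all $v\notin B$. The vertices of $B$ are those that receive a switch. The MBVP is the problem of minimizing $w(B)$ when $b\equiv2$ and $w\equiv1$.

For a vector $x$ and a set $F$, let $x(F)=\sum_{e\in F}x_e$. Let $\delta(v)$ be the set of edges at $v$. For a partition $\mathcal P$ of $V$, let $\delta(\mathcal P)$ be the set of edges joining different parts.

For directed formulations, fix a root $r$ and replace each edge by two opposite arcs. The arcs entering and leaving a set $S$ form $\delta^-(S)$ and $\delta^+(S)$. Put $\beta_r=b_r$ and $\beta_v=b_v-1$ for $v\ne r$.

### 2.1. Spanning tree properties

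Let $P_{ST}$ be the spanning tree polytope of $G$. We use two published results.

**Theorem 1** (Singh and Lau [20]). *Let $x\in P_{ST}$ and $W\subseteq V$, and let $k_v$ be integers with $x(\delta(v))\le k_v$ for $v\in W$. One can find in polynomial time a spanning tree $T$ with $c(T)\le c\cdot x$ and $d_T(v)\le k_v+1$ for $v\in W$.*

**Theorem 2** (see Schrijver [18, Chapters 50–51] and Cunningham [4]). *Let $X\in\mathbb Q^E_+$. There is an $x\in P_{ST}$ with $x\le X$ if and only if $X(\delta(\mathcal P))\ge|\mathcal P|-1$ for every partition $\mathcal P$. Such an $x$ can then be found in polynomial time. For rational $\tau$, the value*

$$D_\tau(X)=\max_{\mathcal P}\ \big\{\tau(|\mathcal P|-1)-X(\delta(\mathcal P))\big\} \tag{1}$$

*can be computed in polynomial time.*

The trivial partition shows that $D_\tau(X)\ge0$. Moreover, $D_\tau(X)=0$ for $\tau\le0$.

### 2.2. The hybrid formulation

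Let $b\equiv2$. The formulation of [19] minimizes $y(V)$. It has arc variables $z$ describing a spanning arborescence, edge variables $x_{uv}=z_{uv}+z_{vu}$, and switch variables $y$. With the valid inequalities of that paper included, the constraints involving $y_v\in[0,1]$ are

$$x(F)-2\le(|F|-2)y_v\qquad F\subseteq\delta(v),\ |F|\ge3 \tag{2}$$

$$z(F)-1\le(|F|-1)y_v\qquad F\subseteq\delta^+(v),\ |F|\ge2,\ v\ne r \tag{3}$$

$$z(\delta^+(v))-\beta_v\le(d_G(v)-2)y_v \tag{4}$$

$$2y_v\le x(\delta(v))-1 \tag{5}$$

$$y_v\le x(F)\qquad F\subset\delta(v),\ |F|=d_G(v)-2. \tag{6}$$

There are further constraints for cut vertices and for vertices of degree at most three. The graphs below have no such vertices.

**Proposition 1.** *For all integers $k\ge2$ and $h,m\ge3$, there is a 2-connected graph with $h(1+(2k+2)m)$ vertices and minimum degree at least four such that $\mathrm{opt}_k(G)\ge h/2$, while the LP value of the hybrid formulation is at most $h/m$ for every root.*

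**Proof.** Put $\nu=2k+2$. Take hubs $u_1,\dots,u_h$, and let $u_{h+1}=u_1$. For each $j$, add $\nu$ new cliques of size $m$ and join all their vertices to $u_j$ and $u_{j+1}$. A spanning tree joins each of these cliques to $u_j$ or $u_{j+1}$, so one of these two hubs has degree greater than $k$. Hence $\mathrm{opt}_k(G)\ge h/2$.

Build a random spanning tree as follows. In each clique of group $j$, choose a uniformly random Hamiltonian path and join its first vertex to $u_j$. For $j<h$, also join the last vertex of one fixed clique of group $j$ to $u_{j+1}$. Orient the tree away from the root, and let $(x,z)$ be its expected incidence vector. This vector satisfies every constraint that does not involve $y$.

Set $y_v=1/m$ at the hubs and $y_v=0$ elsewhere. A non-hub has degree one or two in every tree, so (2)–(6) hold there. At a hub, each edge has $x_e\le1/m$, which gives (2) and (3). A hub also satisfies $\nu\le x(\delta(v))\le\nu+1$ and $d_G(v)=2\nu m$, which give (4)–(6). □

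For fixed $k$, taking $h=3$ gives a gap of $\Omega(n)$. Taking $h=m$ gives an LP value of at most one, although $\mathrm{opt}_k(G)=\Omega(\sqrt n)$.

### 2.3. A formulation with switch cuts

In Proposition 1, a hub with $y_u=1/m$ sends a whole unit into a single clique. To exclude this, split each arc variable as $z_a=p_a+s_a$. The variable $s_a$ is used when the tail of $a$ has a switch, and $p_a$ is used otherwise. Write $s(u,S)=\sum_{v\in S}s_{uv}$, and keep $x_{uv}=z_{uv}+z_{vu}$. The constraints are $p,s\ge0$, $0\le y\le1$, and

$$z(\delta^-(r))=0,\qquad z(\delta^-(v))=1\qquad v\ne r \tag{7}$$

$$p(\delta^+(v))\le\beta_v(1-y_v)\qquad v\in V \tag{8}$$

$$s_{uv}\le y_u\qquad\text{for every arc }(u,v) \tag{9}$$

$$p(\delta^-(S))+\sum_{u\notin S}\min\{y_u,\,s(u,S)\}\ge1\qquad \emptyset\ne S\subseteq V\setminus\{r\}. \tag{10}$$

We call (10) the *switch cuts*. Each is equivalent to the family of linear inequalities obtained by choosing one term in every minimum. Let $Q$ denote the resulting polytope.

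**Proposition 2.** *The integer points of $Q$ correspond to the designs, and a linear function can be minimized over $Q$ in polynomial time.*

**Proof.** Given a design $(T,B)$, orient $T$ away from $r$ and let $y$ be the incidence vector of $B$. Record each arc in $s$ if its tail is in $B$, and in $p$ otherwise. Constraints (7)–(9) hold, and any arc entering $S$ establishes (10). Conversely, at an integer point, (7) and (10) make $z$ a spanning arborescence. Constraints (8) and (9) then enforce the degree bound wherever $y_v=0$.

To separate (10), add a copy $u'$ of each vertex $u$. Give capacity $y_u$ to $(u,u')$, capacity $s_{uv}$ to $(u',v)$, and capacity $p_{uv}$ to $(u,v)$. The left side of (10) is the minimum capacity of a cut whose sink side meets $V$ in $S$. Thus $n-1$ maximum flow computations suffice. □

## 3. Rounding algorithm

**Theorem 3.** *Fix a rational $\varepsilon\in(0,1]$. Given a rational point of $Q$, a deterministic polynomial-time algorithm finds a spanning tree $T$ and a set $B$ such that*

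$$d_T(v)\le\lceil(1+\varepsilon)b_v\rceil+1\quad(v\notin B),\qquad c(T)\le(1+\varepsilon)\,c\cdot x,\qquad w(B)\le O\!\big(\varepsilon^{-3}\log(n/\varepsilon)\big)\,w\cdot y .$$

Take $b\equiv2$, $w\equiv1$, $\varepsilon=1/2$, and a point of $Q$ minimizing $y(V)$. This gives our main result.

**Corollary 1.** *For every connected graph $G$, one can find in deterministic polynomial time a spanning tree with at most $O(\log n)\min_Q y(V)\le O(\log n)\,\mathrm{opt}(G)$ vertices of degree greater than four.*

The algorithm samples stars from the LP solution. Călinescu et al. [1] showed that logarithmic oversampling yields a base of a polymatroid, which here would only give connectivity. To control degrees, we need the sample to preserve almost the full fractional tree packing. Karger [11] proved this when single edges are sampled independently. The edges of a star arrive together, and we handle this dependence with a potential built from (1).

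### 3.1. Decomposition into stars

A *star* with centre $u$ is a vector $a\in[0,1]^E$ supported on $\delta(u)$. For a partition $\mathcal P$, define

$$\rho_{\mathcal P}(a)=\sum_{S\in\mathcal P:\ u\notin S}\min\{1,a(u,S)\}.$$

Given a point of $Q$, form the following indexed family of stars.

- For each $u$ with $y_u>0$, the *switch star* of $u$ has centre $u$, entries $s_{uv}/y_u$, and mass $y_u$.
- For each arc $(u,v)$ with $p_{uv}>0$, the unit vector of the edge $uv$ is a star with centre $u$ and mass $p_{uv}$.

Let $\Omega$ be the total mass. By (7) and (10), $1\le\Omega\le2n$. A *random star* is drawn from this family with probability proportional to its mass.

Put $\ell_v(a)=0$ if $a$ is the switch star of $v$, and $\ell_v(a)=a(\delta(v))$ otherwise. Put $w(a)=w_u$ if $a$ is the switch star of $u$, and $w(a)=0$ if $a$ comes from an arc.

**Lemma 1.** *A random star $a$ satisfies $\mathbb E\,a=x/\Omega$ and $\mathbb E\,w(a)=w\cdot y/\Omega$. For every vertex $v$ and partition $\mathcal P$,*

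$$0\le\ell_v(a)\le1,\qquad \mathbb E\,\ell_v(a)\le b_v/\Omega,\qquad \mathbb E\,\rho_{\mathcal P}(a)\ge(|\mathcal P|-1)/\Omega .$$

**Proof.** The two equalities follow from the construction. Every star other than the switch star of $v$ has at most one edge at $v$, so $\ell_v(a)\le1$. By (7) and (8),

$$\Omega\,\mathbb E\,\ell_v(a)=z(\delta^-(v))+p(\delta^+(v))\le b_v .$$

For the last inequality, sum (10) over the parts of $\mathcal P$ that do not contain $r$. □

### 3.2. The connectivity potential

**Lemma 2.** *Let $X\in\mathbb R^E_+$ and $\tau\ge1$, and let $\mathcal P$ attain $D_{\tau-1}(X)$. Every star $a$ satisfies*

$$D_\tau(X+a)\le D_\tau(X)-\rho_{\mathcal P}(a).$$

**Proof.** Write $h_\tau(\mathcal R)=\tau(|\mathcal R|-1)-X(\delta(\mathcal R))$. Let $\mathcal R$ be any partition. Let $\mathcal M$ be the coarsest common refinement of $\mathcal P$ and $\mathcal R$, and let $\mathcal J$ be their finest common coarsening.

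Consider the bipartite graph that joins intersecting parts of $\mathcal P$ and $\mathcal R$. It has $|\mathcal M|$ edges and $|\mathcal J|$ components, so $|\mathcal M|+|\mathcal J|\ge|\mathcal P|+|\mathcal R|$. Also, $\delta(\mathcal M)=\delta(\mathcal P)\cup\delta(\mathcal R)$ and $\delta(\mathcal J)\subseteq\delta(\mathcal P)\cap\delta(\mathcal R)$. Hence

$$h_\tau(\mathcal R)\le h_\tau(\mathcal M)+h_\tau(\mathcal J)-h_\tau(\mathcal P)\le D_\tau(X)-(|\mathcal P|-|\mathcal J|),$$

where the second inequality uses $h_{\tau-1}(\mathcal J)\le h_{\tau-1}(\mathcal P)$.

Let $J$ be the part of $\mathcal J$ containing the centre of $a$. At most $|\mathcal P|-|\mathcal J|$ parts of $\mathcal P$ lie in $J$ and avoid the centre, and each contributes at most one to $\rho_{\mathcal P}(a)$. The parts outside $J$ contribute at most $a(\delta(\mathcal J))\le a(\delta(\mathcal R))$ in total. Therefore

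$$h_\tau(\mathcal R)-a(\delta(\mathcal R))\le D_\tau(X)-\rho_{\mathcal P}(a).$$

Maximizing over $\mathcal R$ proves the lemma. □

Set $\gamma=\varepsilon/11$ and $q=1-\gamma$, and define

$$\Gamma(X)=\sum_{\tau=1}^\infty q^\tau D_\tau(X),\qquad f=1-\frac{\gamma q}{\Omega}.$$

**Lemma 3.** *For every $X\in\mathbb R^E_+$, a random star $a$ satisfies $\mathbb E\,\Gamma(X+a)\le f\,\Gamma(X)$.*

**Proof.** For the partition of Lemma 2,

$$|\mathcal P|-1=h_{\tau-1}(\mathcal P)-h_{\tau-2}(\mathcal P)\ge D_{\tau-1}(X)-D_{\tau-2}(X).$$

Lemmas 1 and 2 therefore give

$$\mathbb E\,D_\tau(X+a)\le D_\tau(X)-\frac{D_{\tau-1}(X)-D_{\tau-2}(X)}{\Omega}.$$

Multiply by $q^\tau$ and sum over $\tau\ge1$. The subtracted terms add up to $(q-q^2)\Gamma(X)/\Omega$. □

### 3.3. Selection of the stars

We make the sampling deterministic by the method of pessimistic estimators [16]. Choose an integer $N$ such that $K=N/\Omega$ satisfies

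$$\gamma^{-2}\ln(10n/\gamma^3)\le K=O\big(\gamma^{-2}\log(n/\gamma)\big).$$

In particular, $\gamma K\ge2$. Put $\tau=\lfloor(1-3\gamma)K\rfloor$ and $M_v=\lceil(1+2\gamma)b_vK\rceil$. For stars $a^1,\dots,a^t$ with sum $X_t$, define

$$
\begin{aligned}
U_t={}&\frac{c\cdot X_t+(N-t)\,c\cdot x/\Omega}{(1+\gamma)K\,c\cdot x}
+\frac{\gamma}{4}\cdot\frac{\sum_{j\le t}w(a^j)+(N-t)\,w\cdot y/\Omega}{K\,w\cdot y}\\
&+q^{-\tau}f^{N-t}\,\Gamma(X_t)
+\sum_{v\in V}(1+\gamma)^{-M_v}\Big(1+\frac{\gamma b_v}{\Omega}\Big)^{N-t}\prod_{j\le t}\big(1+\gamma\ell_v(a^j)\big).
\end{aligned}
$$

If $c\cdot x=0$ or $w\cdot y=0$, omit the corresponding term. In that case every star of the family has zero cost or zero weight, respectively.

> **Algorithm 1: Rounding.**
> 1. For $t=1,\dots,N$, choose a star $a^t$ of the family that minimizes $U_t$.
> 2. Let $B$ be the set of vertices whose switch star was chosen.
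> 3. Find $x'\in P_{ST}$ with $x'\le X_N/(\tau-1)$.
> 4. Apply Theorem 1 to $x'$ with bounds $\lceil(1+\varepsilon)b_v\rceil$ on $V\setminus B$.

**Proof of Theorem 3.** We first show that $U_0<1$. Its first two terms add up to at most $1/(1+\gamma)+\gamma/4\le1-\gamma/4$.

For the third term, we have $\Gamma(0)\le n/\gamma^2$ and $f^N\le e^{-\gamma(1-\gamma)K}$, and

$$q^{-\tau}\le e^{\tau\gamma/(1-\gamma)}\le e^{\gamma(1-2\gamma)K}.$$

So this term is at most $n\gamma^{-2}e^{-\gamma^2K}$. Each summand of the fourth term is at most

$$\exp\!\big(b_vK\,[\gamma-(1+2\gamma)(\gamma-\gamma^2/2)]\big)\le e^{-\gamma^2K}.$$

By the choice of $K$, the last two terms total at most $\gamma/5$. Hence $U_0<1$.

By Lemmas 1 and 3, a random choice of $a^t$ would give $\mathbb E\,U_t\le U_{t-1}$. The choice in line 1 therefore ensures $U_N<1$. Every term of $U_N$ is nonnegative, so

$$c\cdot X_N\le(1+\gamma)K\,c\cdot x,\qquad w(B)\le\frac{4K}{\gamma}\,w\cdot y,\qquad D_\tau(X_N)<1 .$$

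The second inequality is the required bound on $w(B)$. Since $(1+\gamma)^\ell\le1+\gamma\ell$ for $0\le\ell\le1$, we also obtain

$$X_N(\delta(v))=\sum_{j\le N}\ell_v(a^j)\le M_v\le(1+3\gamma)b_vK\qquad v\notin B.$$

The inequality $D_\tau(X_N)<1$ implies $X_N(\delta(\mathcal P))\ge(\tau-1)(|\mathcal P|-1)$ for every partition. By Theorem 2, the vector $x'$ in line 3 exists. Now $\tau-1\ge(1-4\gamma)K$ and $(1+3\gamma)/(1-4\gamma)\le1+\varepsilon$. Thus $c\cdot x'\le(1+\varepsilon)c\cdot x$, and $x'(\delta(v))\le(1+\varepsilon)b_v$ for $v\notin B$. Theorem 1 gives the required tree.

It remains to check the running time. We have $N=O(nK)$ and $X_t(E)\le nN$. For $j\ge X_t(E)$, the partition into singletons attains $D_j(X_t)=j(n-1)-X_t(E)$. The tail of $\Gamma(X_t)$ therefore has a closed form, and the polynomially many remaining terms are given by Theorem 2. All numbers involved are rationals of polynomial size. □

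## 4. Greedy algorithm for arbitrary degree bounds

For large bounds, Theorem 3 trades the degree violation against the approximation ratio. We now obtain violation two with a ratio independent of the bounds. If all weights vanish, a minimum spanning tree with $B=V$ is optimal. Otherwise, let $w_{\min}$ be the least positive weight and put $\kappa=w(V)/w_{\min}$.

**Theorem 4.** *A deterministic polynomial-time algorithm finds a spanning tree $T$ and a set $B$ such that $d_T(v)\le b_v+2$ for $v\notin B$ and, for every design $(T^*,B^*)$,*

$$c(T)+w(B)\le c(T^*)+O(\log\Delta\,\log2\kappa)\;w(B^*).$$

There is no loss on the term $c(T^*)$. With zero edge costs and unit weights, $|B|$ is at most $O(\log^2n)$ times the optimum.

The algorithm follows the greedy scheme for submodular covering [22]. We do not assume that its objective is submodular. Lemma 6 supplies the inequality that the analysis needs.

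### 4.1. The penalty function

Put $\pi_j=2(10/11)^j$. Let $L$ be the least positive integer with $2\pi_L\le1/\kappa$, so that $L=O(\log2\kappa)$. Set $\varphi=2\pi_L$ and $\eta=1/(160L+1)$. Define

$$g(\lambda)=\frac\lambda4+\frac1{4L}\sum_{j=1}^L(\lambda-\pi_j)^+,\qquad \psi(t)=\max_{0\le\lambda\le2}\{\lambda t-g(\lambda)\}.$$

On $[0,2]$ we have $\lambda/4\le g(\lambda)\le\lambda/2$. The function $\psi$ is convex and piecewise linear with $O(L)$ pieces. It satisfies $0\le\psi(t)\le2t^+$, and $\psi(t)\ge1$ for $t\ge1$. For $\lambda\in[0,2]$, put

$$\sigma_t(\lambda)=\psi(t)+g(\lambda)-\lambda t\ \ge0 .$$

**Lemma 4.** *Let $t\in\mathbb R$ and $0\le\lambda^-\le\lambda^+\le2$, and put $\sigma=\max\{\sigma_t(\lambda^-),\sigma_t(\lambda^+)\}$. Then*

$$\sigma+\eta\big(\lambda^-t-\lambda^++\lambda^-\big)\ge\eta(\psi(t)-\varphi).$$

**Proof.** We have $\lambda^-t\ge\psi(t)+\lambda^-/4-\sigma$. It therefore suffices to prove

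$$\lambda^+-\lambda^-\le\lambda^-/4+160L\sigma+\varphi .$$

This is immediate if $\lambda^+\le\varphi$ or $\lambda^-\ge0.8\lambda^+$. Otherwise, take the least $j$ with $\pi_j\le0.95\lambda^+$. Then $1\le j\le L$ and $\pi_j\ge0.85\lambda^+$. Let $\mu=(\lambda^-+\lambda^+)/2$. Since $\sigma_t(\mu)\ge0$ and every summand of $g$ is convex,

$$2\sigma\ge g(\lambda^-)+g(\lambda^+)-2g(\mu)\ge\frac{\min\{\lambda^+-\pi_j,\ \pi_j-\lambda^-\}}{4L}\ge\frac{\lambda^+}{80L}.$$

Hence $160L\sigma\ge\lambda^+$, as required. □

For $B\subseteq V$, define

$$\Phi(B)=\min_{x\in P_{ST}}\Big\{c\cdot x+\sum_{v\notin B}w_v\,\psi\big(x(\delta(v))-b_v\big)\Big\}. \tag{11}$$

This is a linear program solvable in polynomial time. Write $c^\lambda_{uv}=c_{uv}+w_u\lambda_u+w_v\lambda_v$, and let $\mathrm{mst}(\cdot)$ denote the minimum spanning tree cost. The minimax theorem gives

$$\Phi(B)=\max\Big\{\mathrm{mst}(c^\lambda)-\sum_{v\in V}w_v\big(\lambda_vb_v+g(\lambda_v)\big):\ \lambda\in[0,2]^V,\ \lambda_v=0\text{ for }v\in B\Big\}. \tag{12}$$

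### 4.2. The gain from a single switch

The next lemma is a weighted form of multiple base exchange (Greene and Magnanti [10]). We include a direct proof.

**Lemma 5.** *Let $N_1,\dots,N_k$ be disjoint, possibly empty, sets whose union is a spanning tree. Let $c^1,\dots,c^k\ge c^0\ge0$ be cost vectors. For every $x\in P_{ST}$,*

$$\sum_{i=1}^k\big(c^i\cdot x-\mathrm{mst}(c^i)\big)\ge c^0\cdot x-\sum_{i=1}^kc^i(N_i).$$

**Proof.** Both sides are affine in $x$, so we may assume that $x$ is a tree $T$. Extend $N_i$ to a spanning tree by scanning the edges of $T$ in nondecreasing order of $c^0$. Reject an edge if it is already present or closes a cycle, and let $R_i$ be the set of rejected edges. Then

$$c^i(T)-\mathrm{mst}(c^i)\ge c^i(R_i)-c^i(N_i)\ge c^0(R_i)-c^i(N_i).$$

For $\theta\ge0$, let $F=\{e\in T:c^0_e\le\theta\}$, and let $\mathrm{rk}$ be the graphic rank function. Once $F$ has been scanned, exactly $n-1-\mathrm{rk}(N_i\cup F)$ further edges are accepted. Hence $|R_i\setminus F|=\mathrm{rk}(N_i\cup F)-\mathrm{rk}(F)$. By submodularity,

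$$\sum_i|R_i\setminus F|\ge n-1-|F|=|T\setminus F|.$$

Integrating over $\theta$ gives $\sum_ic^0(R_i)\ge c^0(T)$. □

**Lemma 6.** *For every design $(T^*,B^*)$ and every $B\subseteq V$,*

$$\sum_{u\in B^*\setminus B}\big(\Phi(B)-\Phi(B\cup\{u\})\big)\ge\eta\big(\Phi(B)-c(T^*)-w_{\min}\big).$$

**Proof.** If $B^*\subseteq B$, then $\Phi(B)\le c(T^*)$ and the claim holds. Otherwise, let $x$ attain (11) for $B$, and put $t_v=x(\delta(v))-b_v$. For each $u\in B^*\setminus B$, let $\lambda^u$ attain (12) for $B\cup\{u\}$. Put

$$e_u=c^{\lambda^u}\cdot x-\mathrm{mst}(c^{\lambda^u})\ge0 .$$

Subtracting (12) from (11) gives

$$\Phi(B)-\Phi(B\cup\{u\})=e_u+\sum_{v\notin B}w_v\,\sigma_{t_v}(\lambda^u_v). \tag{13}$$

Let $\lambda_v^-=\min_u\lambda^u_v$ and $\lambda_v^+=\max_u\lambda^u_v$. Then $\lambda_v^-=0$ on $B\cup B^*$, and $\lambda_v^+=0$ on $B$.

Root $T^*$. Assign each edge from a parent $v$ to a child to an index $u$ with $\lambda^u_v=\lambda_v^-$, and let $N_u$ be the set of edges assigned to $u$. In the sum $\sum_uc^{\lambda^u}(N_u)$, vertex $v$ contributes $w_v\lambda_v^-$ for each child edge and at most $w_v\lambda_v^+$ for its parent edge. Moreover, $\lambda_v^-d_{T^*}(v)\le\lambda_v^-b_v$ for all $v$. Therefore

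$$\sum_uc^{\lambda^u}(N_u)\le c(T^*)+\sum_{v\notin B}w_v\big(\lambda_v^-b_v+\lambda_v^+-\lambda_v^-\big).$$

Lemma 5, applied with $c^0=c^{\lambda^-}$, now gives

$$\sum_ue_u\ge c\cdot x-c(T^*)+\sum_{v\notin B}w_v\big(\lambda_v^-t_v-\lambda_v^++\lambda_v^-\big). \tag{14}$$

Sum (13) over $u$. Use $e_u\ge\eta e_u$, and for each $v$ keep only the largest term $\sigma_{t_v}(\lambda^u_v)$. By (14) and Lemma 4, the sum is at least

$$\eta\Big(c\cdot x-c(T^*)+\sum_{v\notin B}w_v(\psi(t_v)-\varphi)\Big).$$

Since $\varphi\,w(V)\le w_{\min}$, the lemma follows. □

> **Algorithm 2: Greedy selection.**
> 1. Set $B=\{v:w_v=0\}$.
> 2. While some $u\notin B$ has ratio $(\Phi(B)-\Phi(B\cup\{u\}))/w_u\ge1$, add to $B$ a vertex of largest ratio.
> 3. Let $x$ attain (11), and put $B'=B\cup\{v:x(\delta(v))>b_v+1\}$.
> 4. Apply Theorem 1 to $x$ with bounds $b_v+1$ on $V\setminus B'$. Return the resulting tree $T$ and the set $B'$.

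**Proof of Theorem 4.** The algorithm solves $O(n^2)$ linear programs, and Theorem 1 gives the degree guarantee. Since $\psi(t)\ge1$ for $t\ge1$, we have $c(T)+w(B')\le\Phi(B)+w(B)$. It remains to bound the right side.

If $w(B^*)=0$, then $\Phi(B)+w(B)\le c(T^*)$ after line 1, and line 2 never increases this quantity.

Suppose that $w(B^*)>0$, so that $w(B^*)\ge w_{\min}$. Put

$$A=w(B^*)/\eta,\qquad R=\Phi(B)-c(T^*)-w(B^*).$$

Using $T^*$ in (11) shows that initially $R\le2\Delta\,w(B^*)\le2\Delta A$. By Lemma 6, whenever $R>0$ some vertex has ratio at least $R/A$. The final value $R_f$ is therefore at most $A$. A step that decreases $R$ to $R'$ adds weight at most

$$\frac{R-R'}{\max\{1,R/A\}}\le\int_{R'}^R\frac{d\xi}{\max\{1,\xi/A\}} .$$

Summing over the steps gives

$$R_f+w(B)\le R_f+\int_{R_f}^{2\Delta A}\frac{d\xi}{\max\{1,\xi/A\}}=A(1+\ln2\Delta).$$

Hence

$$\Phi(B)+w(B)\le c(T^*)+\big[1+(160L+1)(1+\ln2\Delta)\big]\,w(B^*).\qquad\square$$

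## 5. Lower bounds

Salamon [17] used set cover to obtain logarithmic hardness for the MBVP. Replicating the elements makes such a reduction insensitive to the degree threshold.

Fix $k\ge2$ and a set cover instance with set family $\mathcal S$. Build a graph $G$ consisting of a clique on $\mathcal S$ and $k|\mathcal S|+1$ copies of each element. Join each copy to the sets that contain its element.

**Lemma 7.** *In every spanning tree of $G$, the vertices of degree greater than $k$ include a set cover. Moreover, $\mathrm{opt}(G)$ is at most the size of a minimum set cover.*

**Proof.** Each copy of an element has a tree edge to a set containing that element. There are more than $k|\mathcal S|$ copies, so one such set has degree greater than $k$. For the second claim, take a Hamiltonian path of the clique and attach every copy to a member of a minimum cover. □

**Proposition 3.** *There is a constant $\alpha>0$ such that the following holds for every fixed $k\ge2$. Unless P = NP, no polynomial-time algorithm always finds a spanning tree with at most $\alpha\ln n\cdot\mathrm{opt}(G)$ vertices of degree greater than $k$.*

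**Proof.** It is NP-hard to approximate set cover within a positive constant times the logarithm of the instance size [6]. The order of $G$ is at most $k+2$ times the square of that size. The claim follows from Lemma 7. □

The rounding in Corollary 1 is also best possible, up to a constant factor, for the polytope $Q$.

**Proposition 4.** *For every fixed $k\ge2$, there are arbitrarily large graphs with $\mathrm{opt}_k(G)=\Omega(\log n)$ and $\min_Qy(V)<2$, where $b\equiv2$.*

**Proof.** Use the standard set cover instance [21] whose elements are the nonzero vectors of $\mathbb F_2^d$, with one set $\{v:\langle u,v\rangle=1\}$ for each nonzero $u$. Fewer than $d$ linear forms have a common nonzero root, so every cover has at least $d$ sets. By Lemma 7, $\mathrm{opt}_k(G)\ge d=\Omega(\log n)$.

Put $y_u=2^{1-d}$ on the sets and $y=0$ on the copies, so that $y(V)<2$. Direct a Hamiltonian path through the sets, starting at the root $r$. On each arc $(u,v)$ of this path, put $p_{uv}=1-y_u$ and $s_{uv}=y_u$. On each arc from a set $u$ to a copy $v$, put $s_{uv}=y_u$. All other variables are zero.

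Each element lies in $2^{d-1}$ sets, so (7)–(9) hold. If $S$ contains a set vertex, an arc of the path entering $S$ establishes (10). Otherwise, the arcs entering any one copy in $S$ establish it. □

## 6. Conclusions

If vertices without a switch may have degree four, then $O(\log n)$ times the optimal number of switches suffices, and such a placement can be found in polynomial time. This ratio is optimal up to a constant factor unless P = NP. The switch cuts (10) give an LP with a matching gap and can be separated by maximum flows, whereas the hybrid formulation has a linear gap. We have not tested these cuts computationally. For arbitrary degree bounds, additive violation two is compatible with an $O(\log^2n)$ ratio under unit weights.

The threshold three is the one case that our results leave undecided for the MBVP. For any fixed $\varepsilon>0$, Algorithm 1 produces a fractional spanning tree whose degrees outside $B$ are at most $2+\varepsilon$. A polynomial-time method for turning such a point into a tree with degrees at most three outside $B$, for some fixed $\varepsilon>0$, would settle that case. The method would have to go beyond Theorem 1, and Lovász-type set cover gaps [12] show that the logarithm would remain.
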